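# Memory–Sample Exponents in Gaussian Policy Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much of its experience a learning agent has to store in order to find a good policy quickly. The available policies are the normal distributions $N(\theta,I_n)$ with $\|\theta\|\le R$, where $\log n\ll R^2\ll n$. The accuracy is fixed, computation is free, and the mean of the binary payments belongs to a known model of at most $2^{n^2}$ functions. Let $T_*=e^{R^2/2}$. Importance sampling from a database solves the problem with $T_*^{1+o(1)}$ trials and as many bits of memory.

For a memory of $T_*^{\mu}$ bits, $0<\mu<1$, we prove that the worst-case number of trials is $(n/R^2)^{(\Gamma(\mu)+o(1))R^2}$, where the explicit function $\Gamma$ decreases from $1/2$ to $1/4$. Saving any fixed power of the database size thus makes the number of trials superpolynomial in $T_*$. The lower bound also holds for deterministic payments with no model. The matching upper bound uses the model.

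**Keywords:** Importance Sampling, Reinforcement Learning, Experience Replay, Memory–Sample Tradeoffs.

## 1 Introduction

A reinforcement learning agent can treat its observations in two ways. It can absorb each of them into a small set of parameters and discard it, or it can keep them all and use them to judge policies that it has never tried. The second approach rests on importance sampling [18]. Wawrzyński and Pacut [22] argued that growing computer memory favors it, and designed estimators for it, with normal policies as their main example. Their argument leaves a question open. Is the database needed, or could a better sequential algorithm learn equally fast without it?

Lower bounds of this kind are known in learning theory. Raz [19] proved that fast learning of parities requires quadratic memory. Memory bounds that are polynomial in the dimension have followed for many discrete problems [13], for linear regression [20], and recently for Gaussian problems with matching moments [15]. The bound of [12] gains a factor $1/\beta$ when every label has bias at most $\beta$, but in that case all policies have values of size at most $\beta$. Another line of work bounds the product of memory and sample size [5, 8, 11].

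In this paper we find the tradeoff for the policies $N(\theta,I_n)$, $\|\theta\|\le R$, to leading order in the exponent. We assume $\log n\ll R^2\ll n$, a fixed accuracy, and a known finite model of the environment. Three features distinguish the result.

- The required memory is exponential in $R^2$, although the hard environment has only $n$ parameters and the accuracy is constant.
- The number of trials jumps when the memory reaches the size $T_*$ of the whole database. The product of memory and trials is $T_*^{2+o(1)}$ for the database agent, and exceeds every power of $T_*$ for smaller agents. No bound on this product that is valid for all agents can give such a result.
- Below the jump, the upper and lower exponents agree along an explicit curve.

The best agent splits the density ratio into a polynomial, which it processes sequentially, and a remainder, for which it needs a database. The lower bound shows that no other use of memory improves the exponent.

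Sec. 2 states the problem and the theorem. Sec. 3 treats the agent that stores everything. In Sec. 4 we construct the estimators for a smaller memory. Sec. 5 gives an example on which no agent has a better exponent. Sec. 6 concludes, and the longer proofs follow the references.

## 2 Problem formulation

Let $\varphi(\cdot\,;\theta)$ be the density of $N(\theta,I_n)$, and let $\Theta=\{\theta\in\mathbb R^n:\|\theta\|\le R\}$. In trial $t=1,\dots,T$ the agent selects $\theta_t\in\Theta$ and draws an *action* $a_t\sim\varphi(\cdot\,;\theta_t)$. It receives a *payment* $y_t\in\{-1,1\}$ whose mean, given $a_t$ and the past, is $d(a_t)$. The measurable function $d:\mathbb R^n\to[-1,1]$ is unknown. The value of a policy is

$$D(\theta)=\int d(\alpha)\varphi(\alpha;\theta)\,\mathrm d\alpha .$$

An agent with $s$ *bits of memory* has a state $M_t$ that takes at most $2^s$ values. The state $M_0$ is fixed, and

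$$\theta_t=\widetilde\theta_t(M_{t-1}),\qquad M_t=\widetilde M_t(M_{t-1},a_t,y_t),\qquad \widehat\theta=\widetilde\theta_{T+1}(M_T)\in\Theta .$$

The measurable functions $\widetilde\theta_t,\widetilde M_t$ are arbitrary. They may depend on a random seed, which is not counted as memory. We fix $\varepsilon\in(0,1)$ and say that the agent *succeeds* if $D(\widehat\theta)\ge\max_\Theta D-\varepsilon$.

A *model* is a set $\mathcal D$ of at most $2^{n^2}$ functions $d$. Let $\mathcal T(s)$ be the least $T$ with the following property: for every model, some agent with $s$ bits and $T$ trials succeeds with probability at least $2/3$ for each $d\in\mathcal D$.

We write

$$N=R^2,\qquad L=\log(n/N),\qquad T_*=e^{N/2}.$$

Thus $T_*^2$ is the largest value on $\Theta$ of the expected squared density ratio $\kappa(\theta,0)$ of [22]. All limits are taken as

$$n\to\infty,\qquad N/\log n\to\infty,\qquad N/n\to0. \tag{1}$$

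In particular $L\to\infty$, $NL=o(n)$, and every polynomial in $n$ is $e^{o(N)}$. Define

$$\Gamma(\mu)=\frac12-\frac{\arcsin\sqrt\mu-\sqrt{\mu(1-\mu)}}{2\pi}. \tag{2}$$

**Theorem 1** *Assume (1), and let $\varepsilon\in(0,1)$ and $\mu$ be fixed.*

*(a) If $\mu>1$, then $\mathcal T(T_*^\mu)=T_*^{1+o(1)}$. The same holds for unlimited memory.*

*(b) If $0<\mu<1$, then*

$$\mathcal T(T_*^\mu)=\left(\frac{n}{R^2}\right)^{(\Gamma(\mu)+o(1))R^2}. \tag{3}$$

*For a memory of $n^5$ bits the formula holds with $\Gamma(0)=1/2$.*

Some values of $\Gamma$ are given below.

| $\mu$ | 0 | 0.25 | 0.5 | 0.75 | 0.9 | $\to1$ |
|---|---|---|---|---|---|---|
| $\Gamma(\mu)$ | 0.500 | 0.486 | 0.455 | 0.402 | 0.349 | 0.250 |

For instance, let $R^2=\sqrt n$. An agent with $e^{0.51\sqrt n}$ bits needs $e^{(0.5+o(1))\sqrt n}$ trials. An agent with $e^{0.49\sqrt n}$ bits needs more than $n^{\sqrt n/8}$.

## 3 Basic Importance Sampling

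This section proves Theorem 1(a) by standard means. We call an agent *passive* if it always uses $\theta_t=0$. Unless stated otherwise, $\mathcal E$ averages over $a\sim N(0,I_n)$. The density ratio

$$w_\theta(a)=\frac{\varphi(a;\theta)}{\varphi(a;0)}=\exp\left(\theta^Ta-\|\theta\|^2/2\right)$$

satisfies $D(\theta)=\mathcal E\,d(a)w_\theta(a)$.

Two conventions apply to all the agents that we construct. First, $D$ is 1-Lipschitz. It is therefore enough to estimate it within $o(1)$ on a $1/n$-net of $\Theta$, which has $e^{O(n\log n)}$ points, and to output the best point.

Second, an action can be stored in $O(n\log n)$ bits. Divide $[-n,n]^n$ into $e^{O(n\log n)}$ cells of diameter at most $1/n$, and treat its complement as one more cell. Replace $a_t$ by a draw from $N(0,I_n)$ conditioned on the same cell, computed from the cell index, $t$, and the seed. This replaces $d$, and each member of the model, by its cell averages. It changes $D$ by $o(1)$ uniformly, because $w_\theta$ varies by a factor of at most $e^{R/n}$ on a bounded cell, and the last cell has probability $o(1)$ under every policy.

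Suppose now that functions $\rho_\theta$ and a number $V\ge1$ satisfy

$$\sup|\rho_\theta|\le V,\qquad \mathcal E\rho_\theta^2\le V. \tag{4}$$

A database of $B=\lceil n^2V\rceil$ pairs $(a_t,y_t)$ gives the estimator

$$\frac1B\sum_{t=1}^B y_t\,\rho_\theta(a_t) \tag{5}$$

of $\mathcal E\,d\rho_\theta$. By Bernstein's inequality its error exceeds $n^{-1/4}$ with probability at most $2e^{-n^{3/2}/4}$. Hence, with probability tending to one, the error is $o(1)$ on the whole net.

Take the truncated ratio [14] $\rho_\theta=\min(w_\theta,V)$ with $V=e^{N/2+N^{3/4}}$. It satisfies (4). When $a\sim\varphi(\cdot\,;\theta)$, the variable $\log w_\theta(a)$ is normal with mean at most $N/2$ and variance at most $N$. Therefore $\mathcal E|w_\theta-\rho_\theta|\to0$ uniformly. The agent thus succeeds with $T_*^{1+o(1)}$ trials and bits, without using the model. This agrees with the sample size rule of [3].

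More memory does not help. Fix $r\in(0,1)$, draw $v$ uniformly from $\{\pm n^{-1/2}\}^n$, and let $d(a)=\mathbf 1\{v^Ta>rR\}$. Then $D(Rv)\to1$. Until an action enters this half-space, the run can be coupled with the run for $d\equiv0$, which is independent of $v$. In that run, $e^{\lambda v^Ta_t}$ has mean at most $e^{\lambda^2(1+N/n)/2}$. Each action therefore enters the half-space with probability at most $e^{-(r^2/2-o(1))N}$, and so does an action drawn from the final policy. With $T_*^{c}$ trials, $c<r^2$, the probability of success tends to zero.

## 4 Interpolated Estimators

To reduce the database we subtract a polynomial from the density ratio. The polynomial serves as a control variate (cf. [17]), and its product with the payment is averaged sequentially.

Write $\theta=R\tau e$ with $\tau\in[0,1]$ and $\|e\|=1$, and put $x=e^Ta/R$. The density of $x$ is proportional to $e^{-Nx^2/2}$, and

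$$w_\theta(a)=W_\tau(x):=e^{N(\tau x-\tau^2/2)}.$$

An approximation error well below $e^{Nx^2/2}$ can be ignored, since it causes little bias. An error well below $e^{N(x^2+\mu)/4}$ has a second moment that $T_*^\mu$ samples can handle. This suggests the functions

$$Q_\mu(x)=\max\left\{\frac{x^2}2,\frac{x^2+\mu}4\right\},\qquad m_\mu(r)=\frac2\pi\int_0^r\frac{xQ_\mu'(x)}{\sqrt{r^2-x^2}}\,\mathrm dx ,$$

for $0\le\mu<1$. The second formula is the Mhaskar–Rakhmanov–Saff relation between the degree of a weighted polynomial and the interval on which it lives [16]. Since $Q'_\mu(x)$ equals $x/2$ below $\sqrt\mu$ and $x$ above it, integration gives

$$m_\mu(1)=\Gamma(\mu).$$

We need the following classical fact [2, 16].

**Lemma 1** *The function $m_\mu$ is continuous and strictly increasing. For each $r>0$ there are an atomless measure $\nu_r$ of mass $m_\mu(r)$ on $[-r,r]$ and a constant $C_r$ such that*

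$$U_r(\zeta)=C_r+\int\log|\zeta-x|\,\mathrm d\nu_r(x)$$

*is continuous on $\mathbb C$, equals $Q_\mu$ on $[-r,r]$, and is smaller than $Q_\mu$ on the rest of $\mathbb R$.*

Our control variate interpolates $W_\tau$ at the quantiles of $\nu_r$.

**Proposition 1** *Fix $0\le\mu<1$ and $r>1$, and let $k=\lceil m_\mu(r)N\rceil$. There is $\eta>0$ such that, for large $n$, each $\theta\in\Theta$ has a polynomial $q_\theta$ of degree less than $k$ and a function $\rho_\theta$ with*

$$\mathcal E|w_\theta-q_\theta-\rho_\theta|=o(1),\qquad \mathcal Eq_\theta^2\le e^{O(N)},\qquad \max\left\{\sup|\rho_\theta|,\ \mathcal E\rho_\theta^2\right\}\le e^{(\mu/2-\eta)N},$$

*uniformly in $\theta$.*

Both statements are proved in the Appendix.

### The sequential part

The function $\rho_\theta$ is handled by (5), with $V=\max\{1,e^{(\mu/2-\eta)N}\}$. For the polynomial we use the model, in the spirit of [21].

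Let $\Phi(a)\in\mathbb R^J$ list an orthonormal basis, under $N(0,I_n)$, of the polynomials of degree less than $k$. Then

$$J\le\left(e(n+k)/k\right)^k=e^{(m_\mu(r)+o(1))NL}.$$

Put $c(d)=\mathcal E\,d\Phi$ and $\widehat c=T^{-1}\sum_{t\le T}y_t\Phi(a_t)$. The mean of $\|\widehat c-c(d)\|^2$ is at most $J/T$. We take $T=\lceil Je^{CN}\rceil$ with a large constant $C$.

The agent uses its seed to generate a matrix $G$ with $n^3$ rows and independent $N(0,n^{-3})$ entries, and accumulates only $G\widehat c$. The partial sums stay below $T^2$ with probability tending to one. Thus $O(n^3\log T)=O(n^4)$ bits give $G\widehat c$ within $1/T$.

At the end the agent selects the $\widehat d\in\mathcal D$ for which $Gc(\widehat d)$ is closest to the stored vector. The matrix $G$ distorts the length of a fixed vector by more than a factor of 2 with probability $e^{-\Omega(n^3)}$. A union bound over the vectors $\widehat c-c(d')$, $d'\in\mathcal D$, shows that $\|c(\widehat d)-c(d)\|=O(e^{-CN/2})$ in probability.

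The *interpolated estimator* is

$$\widehat D(\theta)=\mathcal E\,\widehat d(a)q_\theta(a)+\frac1B\sum_{t=1}^By_t\,\rho_\theta(a_t). \tag{6}$$

The error of the first term is at most $\|c(\widehat d)-c(d)\|\,(\mathcal Eq_\theta^2)^{1/2}$, which tends to zero if $C$ is large. By Proposition 1, (6) is within $o(1)$ of $D$ on the net, with probability tending to one.

The memory is $O(n^3V\log n+n^4)$. For large $n$ this is below $T_*^\mu$ if $\mu>0$, and below $n^5$ if $\mu=0$. Letting $r$ decrease to 1 gives the upper bounds in Theorem 1(b).

## 5 An Example

We now construct a model for which the exponent of (6) cannot be improved. The payment depends on a hidden direction and is orthogonal to polynomials of low degree. Such constructions come from statistical query lower bounds [6, 7].

Let $\sigma$ be the uniform distribution on the unit sphere of $\mathbb R^n$. For a unit vector $v$ we set

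$$d_v(a)=f\left(\frac{\sqrt n\;v^Ta}{R\,\|a\|}\right), \tag{7}$$

and denote the corresponding value by $D_v$. If $a\sim N(0,I_n)$, or if $v\sim\sigma$, the argument of $f$ has a density $\omega(x)$ proportional to $(1-Nx^2/n)_+^{(n-3)/2}$. We have $\sup\omega=O(R)$, and $\omega(x)=e^{-Nx^2/2+o(N)}$ uniformly on $[-2,2]$.

**Proposition 2** *Fix $0<\mu<1$ and $\sqrt\mu<r<r'<1$, and let $k=\lfloor m_\mu(r)N\rfloor$. For large $n$ there is a function $f:\mathbb R\to[-1,1]$ of total variation $O(N)$, vanishing outside $[-2,2]$, such that*

$$f=1\ \text{ on }[r',2],\qquad f(x)^2\le e^{N(x^2-\mu)/2},\qquad \int fq\,\omega\,\mathrm dx=0$$

*for every polynomial $q$ of degree less than $k$.*

With this $f$ we have $D_v(Rv)\to1$, since under that policy the argument in (7) tends to 1 in probability. On the other hand, $\int f^2\omega\le T_*^{-\mu+o(1)}$, so a typical observation says very little about $v$.

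### Accumulation of weak observations

The main step is to show that a small memory cannot accumulate such observations. The next proposition holds for any jointly measurable family $d_v$ with values in $[-1,1]$ and any prior $\sigma$.

For functions of $v$, we use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\sigma)$. Let $P$ be the law of a passive run in which $v\sim\sigma$ and $d=d_v$. Let $P_0$ be the law in which $v\sim\sigma$ and $d\equiv0$.

**Proposition 3** *Let $K\ge1$ be an integer, $0<\delta\le1/2$, $b>0$ and $u\ge1$. Suppose that for every function $A$ with $\|A\|\le1$ and $\sup|A|\le(T/\delta)^K$, the random function $\psi(v)=A(v)d_v(a)$ satisfies*

$$\sup_{\|h\|\le1}\mathcal E\langle h,\psi\rangle^2\le b/T,\qquad \Pr\left(\|\psi\|^2>b\right)\le e^{-u}. \tag{8}$$

*If $2bu(s+u)\le\delta^2$, then for every passive agent with $s$ bits and a fixed seed, the total variation distance between the laws of $(v,M_T)$ under $P$ and $P_0$ is at most*

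$$2\delta+T\delta^K+64K^2T^{K+2}e^{-u}. \tag{9}$$

In (8), $b$ bounds a mean square of the signal rather than its maximum. This is what allows an exponentially large memory at constant accuracy. The hypotheses hold in our example.

**Proposition 4** *Let $d_v$ be given by (7) and Proposition 2, and fix $C,\eta>0$. For large $n$, uniformly over $A$ with $\|A\|\le1$ and $\sup|A|\le e^{CNL^2}$,*

$$\sup_{\|h\|\le1}\mathcal E\langle h,\psi\rangle^2\le e^{-(m_\mu(r)-o(1))NL}, \tag{10}$$

$$\Pr\left(\|\psi\|^2>e^{-(\mu/2-\eta)N}\right)\le e^{-\eta NL^3/2}. \tag{11}$$

Propositions 2–4 are proved in the Appendix.

### The lower bound

Fix $0<\mu<1$ and $0<c<\Gamma(\mu)$. Choose $\mu'\in(\mu,1)$ and $r\in(\sqrt{\mu'},1)$ with $m_{\mu'}(r)>c$, and take $f$ from Proposition 2 with these parameters.

The model consists of the functions $d_{v'}$, where $v'$ runs over an $e^{-2NL}$-net of the sphere. It has at most $(3e^{2NL})^n\le2^{n^2}$ elements. Consider any agent with $T_*^\mu$ bits and $T_0\le e^{cNL}$ trials. We draw $v\sim\sigma$ and use the nearest net point $v'$. We show that the probability of success tends to zero.

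*The agent may be taken passive.* Let $H=\lceil e^{NL^{3/4}}\rceil$. To simulate trial $t$, read a block of $H^2$ passive pairs, accept each with probability $\min\{1,w_{\theta_t}(a)/H\}$, and pass on the first accepted pair. This needs one more bit.

Under $\varphi(\cdot\,;\theta_t)$ the event $w_{\theta_t}>H$ has probability at most $e^{-NL^{3/2}/8}$. This bounds the total variation error of the accepted pair. No pair is accepted with probability at most $e^{-H/2}$. Over $T_0$ trials these errors sum to $o(1)$. The passive agent uses

$$T=T_0H^2\le e^{(c+o(1))NL}\le e^{NL}$$

trials.

*The net point may be replaced by $v$.* The bounds on $\omega$ and on the variation of $f$ give $\mathcal E|d_v-d_{v'}|\le n^{O(1)}e^{-2NL}$. The replacement therefore changes the law of $T$ passive pairs by $o(1)$. Since $\mathcal Ew_\theta^2\le e^N$, the Cauchy–Schwarz inequality shows that it changes $D$ by $o(1)$ uniformly.

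It remains to show that the event

$$D_v(\widehat\theta)\ge(1-\varepsilon)/2 \tag{12}$$

has $P$-probability $o(1)$. Put

$$\eta=\frac{\mu'-\mu}8,\quad b=e^{-(\mu'/2-\eta)N},\quad \delta=e^{-\eta N},\quad u=\frac{\eta NL^3}2,\quad K=\left\lceil\frac{2L}\eta\right\rceil .$$

Then $(T/\delta)^K=e^{O(NL^2)}$. Because $m_{\mu'}(r)>c$, Proposition 4 gives (8). With $s=T_*^\mu+1$ we also have

$$2bu(s+u)\le e^{-3\eta N+o(N)}\le\delta^2 .$$

All three terms of (9) tend to zero, uniformly in the seed, so we may compute the probability of (12) under $P_0$. There $\widehat\theta$ is independent of $v$. The mean of $|D_v(\widehat\theta)|$ is then at most $\int|f|\omega\to0$.

This proves the lower bound in (3). The bound for $n^5$ bits follows by letting $\mu$ decrease to zero. Theorem 1 is proved.

### Deterministic payments

In [22] the payment is a deterministic function of the action, and no model is given.

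**Corollary 1** *Assume (1). Suppose that $y_t=d(a_t)$, and that the agent must succeed with probability $2/3$ for every measurable $d:\mathbb R^n\to\{-1,1\}$. Then Theorem 1(a) remains true, and Theorem 1(b) remains true as a lower bound.*

*Proof:* The agent of Sec. 3 uses no model. For the lower bounds, take any $d$ with values in $[-1,1]$. Divide $\mathbb R^n$ into equal cubes, draw an independent uniform $\xi\in[-1,1]$ for each cube, and put $d^*(a)=\operatorname{sign}(d(a)-\xi)$ on it. Until some cube is visited twice, the payments have the same law as random payments with mean $d$.

Keep $n$ and $T$ fixed and let the cubes shrink. The probability of a repeated visit tends to zero. The value $D^*(\theta)$ has mean $D(\theta)$, and its variance is at most the largest probability of a cube. Both values are Lipschitz, so $\sup_\Theta|D^*-D|\to0$ in probability. Our lower bounds give a vanishing probability of success for every $\varepsilon<1$, and hence they carry over. ■

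## 6 Summary

For normal policies with $\log n\ll R^2\ll n$, a fixed accuracy and a known model of at most $2^{n^2}$ functions, we have found the exponent of the number of trials at every memory size $T_*^\mu$, $\mu\ne1$. A partial database lowers this exponent by at most one half. A complete one reduces the number of trials to $T_*^{1+o(1)}$, and truncated importance sampling attains that.

The results concern memory and trials only, and we make no claim about computation time. They also assume that exploration stays within $\Theta$. Without a model we have proved (3) only as a lower bound, and we do not know whether it is attained.

## Appendix

### Proof of Lemma 1

We drop the index $\mu$. The function $Q'$ is increasing and $Q'(0)=0$. Fubini's theorem gives

$$m(t)=\frac2\pi\int_{[0,t)}\sqrt{t^2-y^2}\,\mathrm dQ'(y),\qquad m'(t)=\frac2\pi\int_{[0,t)}\frac{t\,\mathrm dQ'(y)}{\sqrt{t^2-y^2}} .$$

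Thus $m$ is absolutely continuous and strictly increasing. For $0\le y<x$ we have

$$\int_y^x\frac{t\,\mathrm dt}{\sqrt{(x^2-t^2)(t^2-y^2)}}=\frac\pi2 .$$

Hence $\int_0^x(x^2-t^2)^{-1/2}\,\mathrm dm(t)=Q'(x)$ for almost every $x>0$. Integration in $x$ yields

$$Q(x)=Q(0)+\int_0^{|x|}\operatorname{arccosh}(|x|/t)\,\mathrm dm(t).$$

For the arcsine distribution on $[-t,t]$, the mean of $\log|\zeta-\cdot|$ is continuous in $\zeta$ and at least $\log(t/2)$. At a real point $x$ it equals $\log(t/2)+\operatorname{arccosh}\max\{1,|x|/t\}$.

Let $\nu_r$ be the mixture of these distributions with respect to $\mathrm dm(t)$, $0<t\le r$. Since $\log t$ is integrable with respect to $\mathrm dm$ near zero, $U_r$ is continuous by dominated convergence. With $C_r=Q(0)-\int_0^r\log(t/2)\,\mathrm dm(t)$ we obtain

$$U_r(x)=Q(0)+\int_0^{\min(r,|x|)}\operatorname{arccosh}(|x|/t)\,\mathrm dm(t).$$

Comparison with the formula for $Q$ proves the lemma. ■

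### Proof of Proposition 1

We write $Q=Q_\mu$ and denote

1. $x_1,\dots,x_k$ – the quantiles of $\nu_r/m_\mu(r)$ at the levels $j/(k+1)$,
2. $\Pi(\zeta)=e^{NC_r}\prod_{j}(\zeta-x_j)$,
3. $q$ – the polynomial of degree less than $k$ that equals $W_\tau$ at $x_1,\dots,x_k$,
4. $\mathcal C_l$ – the boundary of the rectangle $|\operatorname{Re}\zeta|\le l$, $|\operatorname{Im}\zeta|\le1$.

**Step 1.** We bound $\Pi$. The measures with mass $1/N$ at each $x_j$ converge weakly to $\nu_r$. Hence $N^{-1}\log|\Pi|\to U_r$ uniformly on compact sets disjoint from $[-r,r]$.

The function $\log|x-y|$ is upper semicontinuous. Along any sequence of real points tending to $x$, the upper limit of $N^{-1}\log|\Pi|$ is therefore at most $U_r(x)\le Q(x)$. Also $|\Pi(x)|\le e^{NC_r}(|x|+r)^k$, which is below $e^{Nx^2/4}$ outside a fixed interval. It follows that

$$\sup_{\mathbb R}|\Pi|e^{-NQ}\le e^{o(N)},\qquad \int_{\mathbb R}|\Pi|e^{-NQ}\,\mathrm dx\le e^{o(N)}. \tag{13}$$

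**Step 2.** We bound the interpolation error. Consider

$$\Delta(\zeta,\tau)=U_r(\zeta)-\left(\tau\operatorname{Re}\zeta-\tau^2/2\right).$$

For $\zeta\in\mathcal C_r$ with real part $x$ we have

$$U_r(\zeta)\ge U_r(x)=Q(x)\ge x^2/2\ge\tau x-\tau^2/2 .$$

The first inequality is strict unless $\zeta=\pm r$. At those points the last one is strict, because $\tau\le1<r$. By compactness there are $\eta>0$ and $l_2>l_1>r$ such that $\Delta\ge3\eta$ on $\mathcal C_{l_1}\cup\mathcal C_{l_2}$ for all $\tau\in[0,1]$. On these contours $|W_\tau/\Pi|\le e^{-3\eta N+o(N)}$.

Every real $x$ is at least a fixed positive distance from one of the two contours, say $\mathcal C_l$. The residue theorem gives Hermite's formula

$$W_\tau(x)\mathbf 1\{|x|<l\}-q(x)=\frac{\Pi(x)}{2\pi i}\oint_{\mathcal C_l}\frac{W_\tau(\zeta)\,\mathrm d\zeta}{\Pi(\zeta)(\zeta-x)} .$$

Consequently, for large $n$,

$$|W_\tau(x)-q(x)|\le e^{-2\eta N}|\Pi(x)|+W_\tau(x)\mathbf 1\{|x|>r\}. \tag{14}$$

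**Step 3.** With $x=e^Ta/R$, we set $q_\theta(a)=q(x)$ and $\rho_\theta(a)=(W_\tau-q)(x)\,\mathbf 1\{x^2<\mu\}$. By (13) and (14),

$$|\rho_\theta(a)|\le e^{-2\eta N+o(N)}\,e^{N(x^2+\mu)/4}\,\mathbf 1\{x^2<\mu\}.$$

Since $x\sim N(0,1/N)$, this gives both bounds on $\rho_\theta$.

For $x^2\ge\mu$ we have $Q(x)=x^2/2$. Thus (13) and (14) yield

$$\mathcal E|w_\theta-q_\theta-\rho_\theta|\le e^{-2\eta N+o(N)}+\Pr\left(|\tau+x|>r\right)=o(1).$$

Finally, $|q|\le2W_\tau+|\Pi|\le e^{O(N)(1+|x|)}$, so $\mathcal Eq_\theta^2\le e^{O(N)}$. ■

### Proof of Proposition 2

We write $Q=Q_\mu$ and $\beta(x)=\min\{1,e^{N(x^2-\mu)/4}\}$. Then $\beta\omega=e^{-NQ+o(N)}$ uniformly on $[-2,2]$, and $\beta=1$ on $[r',2]$.

**Step 1.** We show that, for large $n$, every polynomial $q$ of degree less than $k$ satisfies

$$\int_{r'}^2|q|\,\omega\le\int_{-r}^r|q|\,\beta\omega . \tag{15}$$

Normalize $q$ so that $\max_{[-r,r]}|q|e^{-NQ}=1$. The function $\log|q|-NU_r$ is subharmonic off $[-r,r]$, at most zero on this interval, and tends to $-\infty$ at infinity. By the maximum principle $|q|\le e^{NU_r}$ everywhere. The left side of (15) is therefore at most $e^{-\eta_0N+o(N)}$, where $\eta_0=\min_{[r',2]}(Q-U_r)>0$.

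Next, take a subinterval of $[-r,r]$ of length $1/N$ that contains a point where $|q|e^{-NQ}=1$. The weight $e^{-NQ}$ varies on it by a factor of at most $e$. By Markov's inequality for the derivative of a polynomial, $|q|$ is at least half of its maximum over this subinterval on a set of length $1/(4Nk^2)$. The right side of (15) is thus at least $e^{-o(N)}$, and (15) follows.

**Step 2.** Let $q^*$ minimize $\int_{-r}^r|q|\beta\omega$ among the polynomials of degree less than $k$ with $\int_{r'}^2q\omega=1$. By (15), the minimum $\lambda$ is at least 1. Since $q^*$ has finitely many zeros, the objective is differentiable at $q^*$. The Lagrange condition reads

$$\int_{-r}^r\operatorname{sign}(q^*)\,q\,\beta\omega=\lambda\int_{r'}^2q\,\omega\qquad\text{whenever }\deg q<k,$$

where the multiplier is identified by taking $q=q^*$. The function

$$f=\mathbf 1_{[r',2]}-\lambda^{-1}\beta\operatorname{sign}(q^*)\,\mathbf 1_{[-r,r]}$$

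has the required orthogonality and satisfies $|f|\le\beta$. Its variation is $O(k)$, because $q^*$ changes sign fewer than $k$ times. ■

### Proof of Proposition 3

In this proof $\mathcal E$ is the expectation over the pairs $(a_t,y_t)$ under $P_0$. The pairs are independent, and each $y_t$ is a fair sign independent of $a_t$. We denote

1. $g_t(v)=y_td_v(a_t)$, so that $\mathrm dP/\mathrm dP_0=\prod_{t\le T}(1+g_t)$,
2. $e_{i,t}$ – the elementary symmetric polynomial of degree $i$ in $g_1,\dots,g_t$, with $e_{0,t}=1$,
3. $\Lambda_{i,t}=\mathcal E(e_{i,t}\mid M_t)$, a function of $v$ determined by $M_t$,
4. $\|F\|_1=\mathcal E\int|F|\,\mathrm d\sigma$.

The pairs before time $j$ affect later states only through $M_{j-1}$. Hence $e_{i,j-1}$ may be replaced by $\Lambda_{i,j-1}$ in any expectation whose other factors depend only on $v$, $M_{j-1}$, and the pairs from time $j$ on. In particular, the identity $e_{i,t}=\sum_{j\le t}e_{i-1,j-1}g_j$ gives

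$$\Lambda_{i,t}=\mathcal E\Big(\sum_{j\le t}\Lambda_{i-1,j-1}\,g_j\ \Big|\ M_t\Big). \tag{16}$$

**Step 1.** We reduce the claim to bounds on $\Lambda_{i,t}$, by a decomposition known from the study of branching programs [4, 10]. Expand the likelihood ratio and group the monomials of degree above $K$ by their $(K+1)$-st index:

$$\prod_{t\le T}(1+g_t)=1+\sum_{i=1}^Ke_{i,T}+\sum_{t\le T}e_{K,t-1}\,g_t\prod_{j>t}(1+g_j).$$

Multiply by a function of $(v,M_T)$ with values in $[0,1]$, average, and replace each $e$ by $\Lambda$. We have $|g_t|\le1$. The last product is nonnegative and has conditional mean one given the first $t$ pairs. The total variation distance is therefore at most

$$\sum_{i=1}^K\|\Lambda_{i,T}\|_1+\sum_{t\le T}\|\Lambda_{K,t-1}\|_1 . \tag{17}$$

We shall construct, for $0\le i\le K$ and $0\le t\le T$, functions $A_{i,t}$ of $v$ that are determined by $M_t$ and satisfy

$$\|A_{i,t}\|\le\delta^i,\qquad \sup|A_{i,t}|\le T^i,\qquad \|\Lambda_{i,t}-A_{i,t}\|_1\le32\,i\,T^{i+1}e^{-u}. \tag{18}$$

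The first two bounds are to hold in every state. Substitution of (18) in (17) gives (9).

We start with $A_{0,t}=1$. Suppose that (18) holds for $i-1$, and put

$$\psi_t(v)=\delta^{-(i-1)}A_{i-1,t-1}(v)\,d_v(a_t).$$

Given the first $t-1$ pairs, $\psi_t$ satisfies (8).

**Step 2.** We show that the functions $\psi_t$ do not concentrate in any direction. We use the trace exponential method of [1]. Let

$$\psi_t'=\psi_t\mathbf 1\{\|\psi_t\|^2\le b\},\qquad X_t=b^{-1}\,\psi'_t\otimes\psi'_t,\qquad S_t=\sum_{j\le t}X_j,\qquad Z_t=\operatorname{tr}\left(e^{S_t}-\mathrm{Id}\right).$$

The operator $X_t$ is positive with trace at most 1, so $e^{X_t}\preceq\mathrm{Id}+2X_t$. Apply the Golden–Thompson inequality $\operatorname{tr}e^{S+X}\le\operatorname{tr}(e^Se^X)$ in the span of $\psi_1',\dots,\psi_t'$. It gives

$$Z_t\le Z_{t-1}+2\operatorname{tr}\left((e^{S_{t-1}}-\mathrm{Id})X_t\right)+2 .$$

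By (8), the conditional mean of $X_t$ is at most $\mathrm{Id}/T$. Hence $\mathcal EZ_t\le(1+2/T)\mathcal EZ_{t-1}+2$, and $\mathcal EZ_T\le2e^2T\le15T$. The operator norm of $S_T$ thus exceeds $u$ with probability at most $15T/(e^u-1)\le30Te^{-u}$.

Let $\widehat\psi_t=\psi'_t$ if the operator norm of $S_t$ is at most $u$, and let $\widehat\psi_t=0$ otherwise. Since $S_t$ increases with $t$, we always have

$$\sum_{t\le T}\langle h,\widehat\psi_t\rangle^2\le bu\qquad\text{for all }\|h\|\le1. \tag{19}$$

By the second part of (8), $\widehat\psi_t=\psi_t$ for all $t$, except on an event of probability at most $31Te^{-u}$.

**Step 3.** We use the bound on the memory. Let $Y_t=\sum_{j\le t}y_j\widehat\psi_j$. The function $\widehat\psi_j$ depends only on $a_j$ and the earlier pairs, and $y_j$ is a fair sign independent of these. By (19) and the usual exponential supermartingale,

$$\mathcal Ee^{\lambda\langle h,Y_t\rangle}\le e^{\lambda^2bu/2}$$

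for every fixed $h$ with $\|h\|\le1$ and every $\lambda>0$.

Consider a state $M$ that has probability $p>0$ at time $t$. Jensen's inequality gives

$$p\,\exp\left(\lambda\,\langle h,\mathcal E(Y_t\mid M_t=M)\rangle\right)\le e^{\lambda^2bu/2}.$$

Optimizing over $\lambda$ and $h$, we obtain

$$\|\mathcal E(Y_t\mid M_t=M)\|\le\sqrt{2bu\log(1/p)} .$$

Call the state *rare* if $p<e^{-s-u}$. Rare states have total probability at most $e^{-u}$. In all other states the last bound is at most $\delta$.

**Step 4.** We set $A_{i,t}=0$ in rare states, and $A_{i,t}=\delta^{i-1}\mathcal E(Y_t\mid M_t)$ otherwise. The first bound in (18) follows from Step 3. The second holds because $\delta^{i-1}|\widehat\psi_j|\le T^{i-1}$.

For the third bound, we pass from (16) to $A_{i,t}$ by three changes.

- Replacing $\Lambda_{i-1,j-1}$ by $A_{i-1,j-1}$ costs at most $T\cdot32(i-1)T^{i}e^{-u}$ in the norm $\|\cdot\|_1$.
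- Replacing $\psi_j$ by $\widehat\psi_j$ costs at most $T^i\cdot31Te^{-u}$.
- Discarding the rare states costs at most $T^ie^{-u}$.

The sum is at most $32\,i\,T^{i+1}e^{-u}$, which completes the induction. ■

### Proof of Proposition 4

We denote

1. $\ell=CNL^2$ and $p=\lceil L^3\rceil$,
2. $\mathcal H_j$ – the space of spherical harmonics of degree $j$,
3. $z=\sqrt n\,v^Ta/\|a\|$, so that $d_v(a)=f(z/R)$.

We use repeatedly that $n/N=e^L$ exceeds every power of $L$.

**Step 1.** We prove (10). Put $F=hA$, and let $F_j$ be its projection on $\mathcal H_j$. Then $\int|F|\,\mathrm d\sigma\le1$ and $\|F\|\le e^\ell$.

By the Funk–Hecke formula, the integral operator on the sphere with kernel $f(z/R)$ acts on $\mathcal H_j$ as a scalar $\lambda_j$. This scalar is the integral of $f\omega$ against a polynomial of degree $j$, so $\lambda_j=0$ for $j<k$. The Hilbert–Schmidt norm gives $\sum_j\lambda_j^2\dim\mathcal H_j=\int f^2\omega\le1$. Therefore

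$$\mathcal E\langle h,\psi\rangle^2=\sum_{j\ge k}\lambda_j^2\|F_j\|^2\le\sup_{j\ge k}\frac{\|F_j\|^2}{\dim\mathcal H_j}. \tag{20}$$

Every $Y\in\mathcal H_j$ satisfies $\|Y\|_{L^p}\le(p-1)^{j/2}\|Y\|$ for $p\ge2$ [9]. Interpolation between $L^1$ and $L^2$ gives $\|F\|_{L^{p/(p-1)}}\le e^{2\ell/p}$. Applying Hölder's inequality to $\|F_j\|^2=\langle F,F_j\rangle$, we obtain

$$\|F_j\|^2\le p^{j}e^{4\ell/p}=p^je^{o(N)}.$$

Multilinear monomials are harmonic, so $\dim\mathcal H_j\ge\binom nj\ge(n/j)^j$ for $j\le n$. For $k\le j\le NL^2$, the ratio in (20) is thus at most

$$(pj/n)^je^{o(N)}\le\left(2L^5e^{-L}\right)^ke^{o(N)}=e^{-(m_\mu(r)-o(1))NL}.$$

For $j>NL^2$ we use $\|F_j\|\le e^\ell$ and the monotonicity of $\dim\mathcal H_j$. The ratio is then at most $e^{2\ell-(1-o(1))NL^3}$, which is smaller still.

**Step 2.** We bound the exponential moments of $z$. Let $\mathrm d\nu=A^2\mathrm d\sigma$. This measure has mass at most 1 and density at most $e^{2\ell}$. For $|\lambda|\le3R$ put $G_\lambda(a)=\int e^{\lambda z}\,\mathrm d\nu(v)$. The standard bound $\int e^{\xi^Tv}\,\mathrm d\sigma(v)\le e^{\|\xi\|^2/(2n)}$, applied to the uniform vector $a/\|a\|$, gives

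$$\mathcal EG_\lambda^p\le\int\exp\left(\frac{\lambda^2}2\|v_1+\dots+v_p\|^2\right)\mathrm d\nu(v_1)\cdots\mathrm d\nu(v_p).$$

If $|v_i^Tv_j|\le p^{-2}$ for all $i\ne j$, the squared norm is at most $p+1$. The remaining set has measure at most $p^2e^{2\ell-n/(2p^4)}$, and the integrand never exceeds $e^{9Np^2/2}$. This set therefore contributes at most 1 for large $n$. Hence

$$\left(\mathcal EG_\lambda^p\right)^{1/p}\le2e^{\lambda^2/2+9N/(2p)}=e^{\lambda^2/2+o(N)}. \tag{21}$$

**Step 3.** We prove (11). For $|z|\le2R$ we have $e^{z^2/2}\le\int_{-3R}^{3R}e^{\lambda z-\lambda^2/2}\,\mathrm d\lambda$. The bound on $f^2$ in Proposition 2 then gives

$$\|\psi\|^2=\int f(z/R)^2\,\mathrm d\nu(v)\le e^{-\mu N/2}\int_{-3R}^{3R}e^{-\lambda^2/2}G_\lambda(a)\,\mathrm d\lambda .$$

By (21) and Minkowski's inequality, $(\mathcal E\|\psi\|^{2p})^{1/p}\le e^{-\mu N/2+o(N)}$. Markov's inequality bounds the probability in (11) by

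$$e^{-p(\eta-o(1))N}\le e^{-\eta NL^3/2}.$$

■
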